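# The Energy Cost of Robustness in Frictionless Atom Cooling in a Harmonic Trapping Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine the transient energy needed for frictionless cooling in a harmonic trap whose stiffness is known only up to a constant factor. The trap frequency is lowered by a fixed factor $\gamma^2>1$ in time $T$, the control is unbounded and of either sign, and the final excitation must vanish to order $2N$ in the calibration error. For $N\ge2$ we prove that the least time-averaged energy, in units set by the initial trap, is asymptotic to $(1+\gamma^2)/[T^2\sin^2(\pi/2N)]$ as $T/N\to0$. This covers both short times at fixed order and high orders at fixed time. The value is attained asymptotically by $N+1$ confining impulses.

## I. INTRODUCTION

A harmonic trap can be opened quickly and still leave every level with its initial population. The fastest such frictionless processes under bounds on the frequency are of bang-bang type [1], [2], and expulsive potentials allow arbitrarily short times when the bounds are removed [3]. The price is a large transient energy. Chen and Muga bounded its time average from below [4]. Stefanatos and Li showed that their bound is attained by a singular arc between two impulses, and that the same control minimizes the time at fixed energy [5]; see also [6]. For an expansion by a factor $\gamma$ in a short time $T$, the minimum is asymptotic to $(\gamma-1)^2/T^2$.

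These results assume that the stiffness is known exactly. Insensitivity to its calibration has been studied for transport [7], including the minimization of a quadratic control cost [8]. There the dynamics is linear in the control, and robustness amounts to linear conditions on its Fourier transform. For expansions, the sensitivities and energies of particular protocols were compared numerically in [9].

The closest work comes from accelerator optics, where the analogous property is called apochromatic focusing [10] and a design method exists for arbitrary order [11]. The cost functional of [5] appears there, up to sign, as the chromaticity. Balandin et al. proved that, for a given beam line, it is minimized by the beam that is transported without first-order distortion [12]. We are not aware of a result on the least cost, over all controls, of a prescribed order of robustness.

In the present article we find this cost to leading order as $T/N\to0$, where $2N$ is the order to which the excitation vanishes. Removing the first-order sensitivity replaces the constant $(\gamma-1)^2$ by $2(1+\gamma^2)$. The next order costs $4(1+\gamma^2)$, and the general constant is $(1+\gamma^2)/\sin^2(\pi/2N)$.

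Several ideas are borrowed from network theory: the maximally flat response of Butterworth [13], ladder synthesis [14], the Bode–Fano integral [15], and the relation between stored energy and group delay [16]. The classical bounds do not apply directly, because an expulsive potential corresponds to a negative capacitance. The main steps here are a Bode–Fano estimate that allows such controls, and a convexity argument showing that no other excitation profile beats the Butterworth one.

## II. FORMULATION OF THE ROBUST COOLING PROBLEM

We measure time in units of $1/\omega_0$ and set $u(t)=\omega^2(t)/\omega_0^2$. Thus $u=1$ for $t<0$ and $u=\gamma^{-4}$ for $t>T$, where $\gamma>1$. On $[0,T]$ the control is any finite real measure, so impulses and expulsive potentials are allowed. The width of the wavefunction obeys the Ermakov equation
$$\ddot b+ub=b^{-3},\qquad b(0)=1,\quad \dot b(0^-)=0,$$
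and the process is frictionless when $b(T)=\gamma$ and $\dot b(T^+)=0$. The time-averaged energy of the $n$th mode, in units of $(n+\frac12)\hbar\omega_0$, is then [4], [5]
$$\overline E=\frac{2J}{T},\qquad J=\frac12\int_0^T\Big(\dot b^2+\frac1{b^2}\Big)dt\ \ge\ \frac{(\gamma-1)^2}{2T}.\tag{1}$$

Suppose now that the actual stiffness is $\lambda u(t)$ at all times, including the initial and final traps, with $\lambda=k^2$ close to $1$. We write the classical equation of motion as
$$\dot q=\lambda p,\qquad \dot p=-uq.\tag{2}$$
Let $\Phi(t,\lambda)$ be its fundamental matrix starting from $t=0^-$, and put
$$M(\lambda)=\begin{pmatrix}A&B\\ C&D\end{pmatrix}=\begin{pmatrix}1/\gamma&0\\0&\gamma\end{pmatrix}\Phi(T^+,\lambda).$$
Then $AD-BC=1$, $A(0)=1/\gamma$, $B(0)=0$ and $D(0)=\gamma$. The entries are real entire functions of order at most $1/2$, since the $j$th iterate of the Volterra operator for $q$ has norm at most $(|\lambda|T\|u\|/j)^j/j!$.

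The solution equal to $e^{-ikt}$ for $t<0$ becomes $\gamma[\alpha e^{-ik(t-T)/\gamma^2}+\beta e^{ik(t-T)/\gamma^2}]$ for $t>T$, where
$$2\alpha=A+D+i(kC-B/k),\qquad 2\beta=A-D-i(kC+B/k).\tag{3}$$
The function
$$F(\lambda)=\beta(k)\beta(-k)=\alpha(k)\alpha(-k)-1$$
is entire of order at most $1/2$. It satisfies $F(0)=\beta_0^2$, where $\beta_0=(\gamma-1/\gamma)/2>0$.

For $\lambda>0$ we have $F=|\beta|^2$, and an atom starting in level $n$ ends with mean quantum number $n+(2n+1)F(\lambda)$ [17]. The process is frictionless exactly at the positive zeros of $F$. We say that a control has *order* $N$ if
$$F(\lambda)=O\big((\lambda-1)^{2N}\big)\quad\text{as }\lambda\to1 .$$

**Problem 1.** Given $\gamma>1$, $T>0$ and $N\ge1$, find the infimum $\overline E_N(T)$ of the nominal energy (1) over all controls of order $N$.

The case $N=1$ is the problem solved in [5].

## III. MAXIMALLY FLAT SOLUTION

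We use the notation
$$s_N=\sin\frac{\pi}{2N},\qquad \tau=\frac{T}{1+\gamma^2},\qquad w=2\tau s_N .$$
The parameter $w$ is comparable to $T/N$. In estimates over families of controls, $c>0$ and the constants in $O(\cdot)$ depend only on $\gamma$.

**Theorem 1.** Fix $\gamma>1$. As $T/N\to0$, uniformly over $N\ge2$,
$$\overline E_N(T)=(1+o(1))\,\frac{1+\gamma^2}{T^2\sin^2(\pi/2N)}.\tag{4}$$
The same asymptotic value is achieved by controls of order $N$ and duration $T$ that consist of $N+1$ positive impulses separated by intervals of free flight.

In terms of the cost, (4) says that $\inf J\sim1/(ws_N)$. Subsections A–D prove the lower bound, and Subsection E constructs the impulses.

### A. Energy as a Phase Derivative

Consider a control with $F(1)=0$. By (3), $M(1)$ is a rotation, with $A=D=\cos\theta$, $B=-C=\sin\theta$ and $\alpha=e^{-i\theta}$.

Let $(p_1,p_2)$ be the second row of $\Phi(t,1)$. The solution that starts as $e^{it}$ has modulus $b$ and angular velocity $b^{-2}$, so $p_1^2+p_2^2=\dot b^2+b^{-2}$. Variation of constants gives $M(\lambda)=M(1)Z(T)$, where
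$$\dot Z=(\lambda-1)\begin{pmatrix}p_2\\-p_1\end{pmatrix}\begin{pmatrix}p_1&p_2\end{pmatrix}Z,\qquad Z(0)=\mathbb 1 .$$
By Gronwall's inequality,
$$|B(\lambda)|\le e^{2J|\lambda-1|},\qquad\lambda\in\mathbb C.\tag{5}$$

Now differentiate $2\alpha=(1,ik)M(1,-i/k)^{\mathsf T}$ at $\lambda=1$. The explicit dependence on $k$ contributes nothing, because $B+C=0$ there. Since $(1,i)M(1)=e^{-i\theta}(1,i)$ and $(p_2-ip_1)(p_1-ip_2)=-i(p_1^2+p_2^2)$, we obtain
$$\frac{d\ln\alpha}{d\lambda}\Big|_{\lambda=1}=-iJ.\tag{6}$$
For $k>0$ we have $B=-k\operatorname{Im}(\alpha+\beta)$. If the order is at least $2$, then $\beta$ has a double zero at $k=1$, and hence
$$B(1)=\sin\theta,\qquad B'(1)=J\cos\theta+\tfrac12\sin\theta.\tag{7}$$

### B. Constraint Imposed by the Energy

Let $\operatorname{Im}\lambda>0$ and take $k$ in the first quadrant. Then $\mu=i/k$ also lies in the first quadrant. For a solution of (2) set
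$$X=\big(q(0),\,q(T)/\gamma\big)^{\mathsf T},\qquad \Pi=\big(p(0^-),\,-\gamma p(T^+)\big)^{\mathsf T},\qquad \mathbf e=\frac{(1,-\gamma)^{\mathsf T}}{\sqrt{1+\gamma^2}} .$$
Integrating the derivative of $\bar qp$, and applying the Cauchy–Schwarz inequality to $q(T)-q(0)=\lambda\int p\,dt$, we find
$$\operatorname{Im}X^*\Pi=\operatorname{Im}\lambda\int_0^T|p|^2dt\ \ge\ \frac{\operatorname{Im}\lambda}{\tau|\lambda|^2}\,|\mathbf e^{\mathsf T}X|^2 .$$
The sign of $u$ plays no role here. The identity shows that $X=0$ forces the zero solution, so $B$ has only real zeros. Therefore $\Pi=YX$, with
$$Y=\frac1B\begin{pmatrix}-A&1\\1&-D\end{pmatrix},\qquad \operatorname{Im}Y\ge\frac{\operatorname{Im}\lambda}{\tau|\lambda|^2}\,\mathbf e\mathbf e^{\mathsf T}.\tag{8}$$

The matrix $G=(Y+\mu)^{-1}$ satisfies $\operatorname{Im}G<0$ and $\|G\|\le1/\operatorname{Im}\mu$. From $\det(Y+\mu)=-2\mu\alpha/B$ we obtain the scattering matrix
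$$S=2\mu G-\mathbb 1=\frac1{\alpha(k)}\begin{pmatrix}-\beta(-k)&1\\1&\beta(k)\end{pmatrix}.\tag{9}$$
In particular, $\|S\|<4$ for $0<\arg\lambda\le\pi/2$.

For expulsive controls $S$ may have poles on the negative axis, but their effect is uniformly bounded, as we now show. For a real unit vector $\mathbf v$, the function $\chi=\mu\,\mathbf v^{\mathsf T}G\mathbf v$ has argument in $(-\pi,\pi/2)$. Hence
$$|\chi|^{1/2}\le\operatorname{Re}\big(e^{i\pi/8}\chi^{1/2}\big)/\cos(3\pi/8).$$
By polarization, for each entry $f$ of $S$ the function $|f|^{1/2}$ has a harmonic majorant whose value at $\lambda=i$ is $O(1)$. Two standard properties of the Hardy class $H^{1/2}$ [18] then give
$$\int_{\mathbb R}\frac{|f(\xi)|^{1/2}}{1+\xi^2}\,d\xi=O(1),\qquad \ln|f(\lambda)|\le\mathcal P[\ln|f|](\lambda),\tag{10}$$
where $\mathcal P$ is the Poisson integral of the upper half-plane.

On the real axis put $g=\ln(1+|F|)$ and $g_1=\ln^+(|S_{12}|^2+|S_{11}S_{22}|)$. By (9), $2\ln|\alpha|\ge g-g_1$. The function $g_1$ vanishes on the positive axis, and $\int g_1\,d\xi/(1+\xi^2)=O(1)$ by (10). Applying (10) to $f=1/\alpha$ gives
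$$2\ln|\alpha|\ge\mathcal P[g](\lambda)-O(\operatorname{Im}\lambda),\qquad|\lambda-1|\le\tfrac12.\tag{11}$$
Set $\lambda=1+iy$, divide by $y$ and let $y\to0$. Equation (6) and monotone convergence yield the first constraint,
$$\frac1{2\pi}\int_{\mathbb R}\frac{\ln(1+|F(\xi)|)}{(\xi-1)^2}\,d\xi\le J+O(1).\tag{12}$$

We need one more consequence of (11). By Hadamard's theorem, $F=\beta_0^2\prod_j(1-\lambda/a_j)$ with $\sum|a_j|^{-3/4}<\infty$. Its logarithm can be integrated term by term, because
$$\int_{\mathbb R}\frac{\big|\ln|1-\xi/a|\big|}{1+\xi^2}\,d\xi=O(|a|^{-3/4}),\qquad|a|\ge1.\tag{13}$$
Each factor contributes $\ln(|a^*-i|/|a|)\ge0$ to $\mathcal P[\ln|F|](i)$, where $a^*$ is whichever of $a,\bar a$ lies in the closed lower half-plane. For a control of order $N$, the zeros at $1$ thus give $\mathcal P[g](i)\ge N\ln2+\ln\beta_0^2$. Since $g\ge0$, comparison of Poisson kernels in (11) shows that
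$$\ln|\alpha|\ge\big(cN-O(1)\big)\operatorname{Im}\lambda,\qquad|\lambda-1|\le\tfrac12.\tag{14}$$

### C. Constraint Imposed by the Duration

Inequality (12) says that a large $F$ near $\lambda=1$ costs energy. We now show that a small $F$ costs time. Put $\delta=w^{3/4}$. We claim that, as $w\to0$, uniformly over controls of order $N\ge2$,
$$I:=\frac1{2\pi}\int_{1-\delta}^{1+\delta}\ln\Big(1+\frac1{F(\xi)}\Big)d\xi\le(2+o(1))\,\tau.\tag{15}$$

Let $R=\max(|S_{11}|,|S_{22}|)$. Both entries are bounded by $4$ in the first quadrant, and both have modulus $(1+1/F)^{-1/2}\le1$ on the positive axis. Seen from $\lambda$, the harmonic measure of the quadrant gives mass $(2/\pi)\arg\lambda$ to the imaginary axis. Its density at $\xi>0$ is
$$\frac{\operatorname{Im}\lambda}{\pi|\xi-\lambda|^2}\cdot\frac{4\xi\operatorname{Re}\lambda}{|\xi+\lambda|^2}.$$
Subharmonicity therefore gives, whenever $\lambda\to1$ and $\delta=o(\operatorname{Im}\lambda)$,
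$$\ln R(\lambda)\le-(1-o(1))\frac{I\operatorname{Im}\lambda}{|\lambda-1|^2}+O(\operatorname{Im}\lambda).\tag{16}$$

For a bound in the opposite direction, define $m=1/(\mathbf e^{\mathsf T}G\mathbf e)-\mu$ and $\sigma=\mathbf e^{\mathsf T}S\mathbf e$. The vector $X=G\mathbf e/(\mathbf e^{\mathsf T}G\mathbf e)$ satisfies $\mathbf e^{\mathsf T}X=1$, $|X|\ge1$ and $X^*(Y+\mu)X=m+\mu$. From (8) and (9) we get
$$\operatorname{Im}m\ge\frac{\operatorname{Im}\lambda}{\tau|\lambda|^2},\qquad \sigma=\frac{\mu-m}{\mu+m},\qquad|\sigma|\le R+|S_{12}|.\tag{17}$$
It suffices to prove (15) along sequences with $w\to0$. Passing to a subsequence leaves two cases.

*Case 1: $\tau\to0$.* Take $\lambda=1+iy$ with $y=\tau^{2/3}$. Then $\delta=o(y)$, and $Jy\to\infty$ by (1).

By (5) and Cauchy's estimate, the $j$th Taylor coefficient of $B$ at $1$ has modulus at most $e^2J^j$. With $\epsilon_0=1/100$ and $J\ge1$, equation (7) gives
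$$|B(1+i\epsilon_0/J)|\ge|\sin\theta+i\epsilon_0\cos\theta|-\frac{\epsilon_0}{2}-8\epsilon_0^2\ge\frac{\epsilon_0}4 .$$
Since $B$ has only real zeros, its Hadamard product shows that $|B(1+iy)|$ increases with $y>0$. Thus the off-diagonal entries of $Y(1+iy)$ stay bounded. This is where $N\ge2$ is essential.

By (8), the diagonal entries of $Y+\mu$ have imaginary part at least $cK$, where $K=y/(\tau|\lambda|^2)\to\infty$. Hence $S_{12}=O(K^{-2})$. Moreover, (17) gives $|1+\sigma|\le2/K$. It follows that $R\ge1-2/K-O(K^{-2})$, so
$$-\ln R\le(2+o(1))\,\tau/y .$$
Comparing with (16), and using $y^2=o(\tau)$, we obtain (15).

*Case 2: $\tau$ is bounded away from zero.* Now $N\to\infty$. Consider the segment
$$\mu=y+i(1+x),\qquad|x|\le h,\qquad y=w^{1/3},\quad h=w^{1/4}.$$
It is shown in Appendix A that the first two relations in (17) imply
$$\int_{-h}^h-\ln|\sigma|\,dx\le\pi\tau+O(h).\tag{18}$$

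On the segment, $\lambda=(1+x-iy)^{-2}$. So $\operatorname{Im}\lambda\sim2y$ and $|\lambda-1|^2\sim4(x^2+y^2)$, uniformly in $x$. By (14), $\ln|S_{12}|\le-cNy$. Also $\tau/y=o(Ny)$, because $w=o(y^2)$. With $I_*=\min(I,3\tau)$, relations (16) and (17) therefore give
$$-\ln|\sigma|\ge(1-o(1))\frac{I_*\,y}{2(x^2+y^2)}-O(1).$$
We integrate and use (18), together with $y=o(h)$ and $h=o(\tau)$. The result is $I_*\le(2+o(1))\tau$, which proves (15).

### D. Optimal Excitation Profile

The key observation is that the integrals in (12) and (15) are both convex in $\ln|F|$.

**Lemma 1.** Let $N\ge2$ and $L\ge1$. Let $f\not\equiv0$ be entire of order at most $1/2$, with a zero of multiplicity at least $2N$ at the origin. Then
$$\int_{\mathbb R}\frac{\ln(1+|f|)}{x^2}\,dx+\int_{-L}^L\ln\Big(1+\frac1{|f|}\Big)dx\ge\frac{4\pi}{s_N}-\frac8L .\tag{19}$$

*Proof.* Put $v=\ln|f|$, $v_0=2N\ln|x|$ and
$$\Psi(x,v)=\frac{\ln(1+e^v)}{x^2}+\ln(1+e^{-v}),\qquad W(x)=\partial_v\Psi(x,v_0)=\frac{x^{2N-2}-1}{1+x^{2N}}.$$
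The function $\Psi$ is strictly convex in $v$, so
$$\Psi(x,v)\ge\Psi(x,v_0)+W(v-v_0).\tag{20}$$
We use this for $|x|\le L$. For $|x|>L$ we have $0\le W\le x^{-2}$, and hence $x^{-2}\ln(1+e^v)\ge Wv$. In the same range,
$$\Psi(x,v_0)-Wv_0=(1+x^{-2})\Big[\ln(1+e^{-v_0})+\frac{v_0}{1+e^{v_0}}\Big]\le4e^{-v_0/2}\le\frac4{x^2}.$$
The left side of (19) is therefore at least
$$\int_{\mathbb R}\Psi(x,v_0)\,dx-\frac8L+\int_{\mathbb R}W(v-v_0)\,dx .$$
The first term equals $4\pi/s_N$, since
$$\int_{\mathbb R}\frac{\ln(1+x^{2N})}{x^2}\,dx=\int_{\mathbb R}\ln(1+x^{-2N})\,dx=\int_{\mathbb R}\frac{2N\,dx}{1+x^{2N}}=\frac{2\pi}{s_N}.\tag{21}$$

It remains to show that the last term is nonnegative. The poles of $W$ in the upper half-plane lie at $e^{i\phi_j}$, where $\phi_j=(2j-1)\pi/2N$ and $1\le j\le N$. The residues are $(\cos\phi_j)/N$. Thus $\int W\,dx=0$, and for $\operatorname{Im}a<0$,
$$U(a):=\int_{\mathbb R}W\ln|x-a|\,dx=-\frac{2\pi}N\sum_{j=1}^N\cos\phi_j\,\arg(e^{i\phi_j}-a).$$
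Pair each $\phi_j<\pi/2$ with $\pi-\phi_j$. The two points have the same height, and the one on the right has the smaller argument when seen from $a$. Hence $U(a)\ge0$. By conjugation and continuity, this holds for every complex $a$.

By Hadamard's theorem, $v-v_0$ is the sum of a constant, a nonnegative multiple of $\ln|x|$, and terms $\ln|1-x/a_j|$. Integrating term by term, as (13) permits, gives $\int W(v-v_0)\,dx\ge0$. ∎

Apply the lemma to $f(x)=F(1+wx)$ with $L=\delta/w=w^{-1/4}$. After division by $2\pi$, the constraints (12) and (15) give
$$w\big(J+O(1)\big)+(2+o(1))\frac\tau w\ \ge\ \frac2{s_N}-O(w^{1/4}).$$
Since $2\tau/w=1/s_N$, we conclude that $J\ge(1-o(1))/(ws_N)$. This is the lower bound in Theorem 1.

### E. Impulsive Controls

Set $z=-ik$, so that $\lambda=-z^2$. For a small $\rho>0$ put $\nu=\rho^{-N}$ and prescribe
$$\beta=-(\beta_0+\nu z)(1+z^2)^N,\qquad F=(\beta_0^2+\nu^2\lambda)(1-\lambda)^{2N}.\tag{22}$$
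Let $\alpha$ be the real polynomial in $z$ that has all its zeros in $\operatorname{Re}z<0$ and satisfies $\alpha(z)\alpha(-z)=1+F$ and $\alpha(0)=\alpha_0:=(\gamma+1/\gamma)/2$. Its leading term is $\nu z^{2N+1}$. We realize this pair by the classical ladder expansion [14].

Follow the quantities $(Q,P)=(q,\dot q/z)$ along the solution that starts as $e^{zt}$. Initially they equal $(1,1)$. A free flight of duration $\ell$ replaces $Q$ by $Q+\ell zP$, and an impulse of strength $\kappa$ replaces $P$ by $P+\kappa zQ$. The required final values are
$$Q=\gamma(\alpha+\beta),\qquad P=(\alpha-\beta)/\gamma .$$
They satisfy $\deg P=2N+1>\deg Q$ and
$$Q(0)=P(0)=1,\qquad Q(z)P(-z)+Q(-z)P(z)=2.\tag{23}$$
Also $\operatorname{Re}(P/Q)>0$ for $\operatorname{Re}z>0$, since $|\beta/\alpha|<1$ there by the maximum modulus principle.

A pole at infinity of such a positive real function is simple, with principal part $\kappa z$ and $\kappa>0$. Subtracting this part leaves the real part nonnegative. The pair $(Q,P-\kappa zQ)$ again satisfies (23), so the real part is in fact positive. Identity (23) also rules out equal positive degrees. We can therefore repeat the step with the roles of $P$ and $Q$ exchanged.

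Each step lowers the larger degree by one, and after $2N+1$ steps we reach $(1,1)$. Read in reverse, the coefficients are the strengths of $N+1$ positive impulses and the durations of the $N$ flights between them. By (22), this control has order $N$.

Its duration is $T=Q'(0)=\gamma(\alpha'(0)-\nu)$, which depends continuously on $\rho$. It is shown in Appendix B that, uniformly in $N\ge2$,
$$2\tau s_N=\rho\,\big(1+O(\rho)\big),\qquad J=\frac{1+O(\rho\ln^2\rho)}{\rho s_N}.\tag{24}$$
By the intermediate value theorem, every sufficiently small $w$ is obtained for some $\rho=w(1+O(w))$. Then $J\sim1/(ws_N)$, and the proof of Theorem 1 is complete. ∎

### F. Two Consequences

The theorem gives the asymptotic solution of the robust version of the dual problem of [5]. Let $T_N(E)$ be the infimum of the durations of controls of order $N$ with $\overline E\le E$. For fixed $\gamma>1$ and $E\to\infty$, uniformly in $N\ge2$,
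$$T_N(E)\sim T_*:=\frac1{\sin(\pi/2N)}\sqrt{\frac{1+\gamma^2}{E}} .$$
Indeed, $T_*/N\to0$. So for every $\epsilon>0$, formula (4) eventually excludes all $T\le(1-\epsilon)T_*$ and admits $T=(1+\epsilon)T_*$.

The proof also determines the limiting excitation profile. Fix $N\ge2$, let $T\to0$, and take any controls of order $N$ that achieve (4). The left side of (19) then tends to $4\pi/s_N$. Hence the integral over $[-L,L]$ of the gap in (20) tends to zero. By strict convexity,
$$F(1+wx)\to x^{2N}$$
in measure on bounded intervals. Thus every asymptotically optimal family has the Butterworth profile, with half-width $w$.

## IV. CONCLUSION AND FUTURE WORK

In this paper we found the leading-order energy cost of making frictionless cooling insensitive to the calibration of the trap, for unbounded controls, fixed $\gamma>1$ and $T/N\to0$. At any fixed duration the cost grows as $4(1+\gamma^2)N^2/(\pi T)^2$, and expulsive potentials do not lower this leading term. For $\gamma=10$ and short times, the orders $N=2$ and $N=3$ cost about $2.5$ and $5$ times as much as the singular solution of [5].

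The constant in (4) does not vanish as $\gamma\to1$, although for $\gamma=1$ the static trap has $F\equiv0$ and $\overline E=1$. An arbitrarily small robust expansion is therefore expensive when it is fast enough, and the convergence in (4) is not uniform near $\gamma=1$.

We have not determined the exact optimum at finite $T/N$, where singular arcs may reappear. Other open directions are bounded controls and the simultaneous cooling of several species with distinct values of $\lambda$.

## APPENDIX A

We prove (18) for $0<y,h\le1/4$. By (17), the function $m+1/(\tau\lambda)$ has nonnegative imaginary part in the upper half-plane. Discretizing the measure in its Nevanlinna representation, we approximate it locally uniformly by real rational functions with the same property. The corresponding functions $\sigma$ converge uniformly on the segment. By Fatou's lemma, it is enough to treat a real rational $m$.

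In that case $m=-1/(\tau'\lambda)+O(1)$ near $\lambda=0$, with $0<\tau'\le\tau$. Since $\lambda=-1/\mu^2$, the function $m$ is even in $\mu$. Hence $\sigma(\mu)\sigma(-\mu)=1$, and $|\sigma|=1$ on the imaginary axis. At infinity, $\sigma=-1+2\tau'/\mu+\cdots$. It follows that
$$\sigma=-\prod_j\frac{\mu-\mu_j}{\mu+\mu_j},\qquad\sum_j\mu_j=\tau'.$$

The poles of $\sigma$ in the right half-plane are zeros of $\mu+m$. They are real, because $\operatorname{Im}(\mu+m)>0$ in the first quadrant. Call them $\eta_j$. On the positive $\mu$-axis, $m$ increases between its poles, and it tends to $+\infty$ at the right end of each such interval, including the unbounded one. Therefore each $\eta_j$ is simple, and it is followed in the same interval by a zero $\eta_j'$ of $\mu-m$. The intervals $[\eta_j,\eta_j']$ are disjoint.

On the segment, the factors belonging to the zeros $-\eta_j$ and $\eta_j'$ change $\ln|\sigma|$ by at most
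$$\sum_j\int_{\eta_j}^{\eta_j'}\frac{2|\mu|\,d\eta}{|\mu^2-\eta^2|}\le\int_0^\infty\frac{2|\mu|\,d\eta}{|\mu^2-\eta^2|}=O(1).$$
They therefore contribute $O(h)$ to (18).

The remaining zeros $\zeta$ lie in the right half-plane and are symmetric under conjugation. They satisfy
$$\sum\operatorname{Re}\zeta=\tau'-\sum_j(\eta_j'-\eta_j)\le\tau .$$
Their contribution to $-\ln|\sigma|$ is $\sum\ln(|\mu+\bar\zeta|/|\mu-\zeta|)$. On the line $\operatorname{Re}\mu=y$, each term is nonnegative and has integral $2\pi\min(y,\operatorname{Re}\zeta)$. The sum is even in $\operatorname{Im}\mu$, so its integral over the upper half of the line is at most $\pi\tau$. This proves (18).

## APPENDIX B

We prove (24) for $\rho\le1/4$. The polynomials $\alpha$ and $\alpha_0+\nu z$ have no zeros for $\operatorname{Im}k\ge0$. The logarithms of their moduli are therefore Poisson integrals in the variable $k$. Taking normal derivatives at $k=0$ gives
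$$\frac{\alpha'(0)-\nu}{\alpha_0}=\frac1\pi\int_{\mathbb R}\ln\Big|\frac{\alpha}{\alpha_0+\nu z}\Big|\frac{dk}{k^2}.$$
We use $2\gamma\alpha_0=1+\gamma^2$ and subtract a multiple of $\int_{\mathbb R}k^{-2}\ln|1-k^2|\,dk=0$. This yields
$$\tau=\frac1{4\pi}\int_0^\infty\ln\Big(1+\frac{|1-\lambda|^{-2N}-1}{\alpha_0^2+\nu^2\lambda}\Big)\frac{d\lambda}{\lambda^{3/2}}.$$

For $\lambda<1/2$ the numerator of the fraction lies between $0$ and $2\cdot4^N\lambda$. This part of the integral is thus at most $2\pi(4\rho)^N=O(\rho^2)$. For $\lambda>3/2$ the fraction has modulus at most $(2\rho)^{2N}$, and this part is also $O(\rho^2)$.

For $x=\lambda-1\in[-\frac12,\frac12]$ the fraction equals $r\,(\rho/x)^{2N}$, with $r>0$ and $r=1+O(|x|+\rho)$. For every $a>0$, the ratio $\ln(1+ra)/\ln(1+a)$ lies between $1$ and $r$. So the integrand is
$$\big(1+O(|x|+\rho)\big)\ln\big(1+(\rho/x)^{2N}\big).$$
The error terms, and the tails $|x|>1/2$ of this logarithm, are controlled by (21) and by
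$$\int_{\mathbb R}|x|\ln\big(1+(\rho/x)^{2N}\big)dx=\frac{\pi\rho^2}{\sin(\pi/N)}=O(N\rho^2).$$
Hence $\tau=\rho/(2s_N)+O(N\rho^2)$, which is the first relation in (24).

The normal derivative of $\ln|\alpha|$ at $k=1$ is $2J$, by (6). The Poisson formula therefore gives
$$J=\frac1{2\pi}\int_0^\infty\frac{\ln(1+F)}{(\lambda-1)^2}\,\frac{\lambda+1}{2\sqrt\lambda}\,d\lambda .$$
For $|x|>1/2$ we have $\ln(1+F)=O\big(N\ln[(2+\lambda)/\rho]\big)$, which contributes $O(N|\ln\rho|)$. For $|x|\le1/2$ the integrand is, as above,
$$\big(1+O(|x|+\rho)\big)\,x^{-2}\ln\big(1+(x/\rho)^{2N}\big).$$
By (21), $J=1/(\rho s_N)+O(N\ln^2\rho)$. This is the second relation in (24).
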